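# The Minimax Regret of Distributed Online Bandit Optimization with One-Point Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents that minimize the average of their private, arbitrarily changing losses in dimension $d$. Each agent observes one loss value per round, and a message needs $\tau$ rounds to cross the network. When the average loss is convex and Lipschitz and the horizon $T$ is long enough, we show that the minimax regret is

$$\sqrt{\tau T}+d^{3/2}\sqrt{T/n}$$

up to logarithmic factors, on every connected undirected graph. The upper bound also holds on time-varying digraphs, and both bounds extend to switching comparators. The costs of communication and of bandit feedback therefore add. The first is independent of the dimension, and the second decreases with the number of agents. In a large network, one-point feedback is as good as full information up to an absolute constant. For smooth nonconvex losses, we show that the minimax first-order regret against comparators of path length $\omega$ is $\sqrt{\tau(1+\omega)T}+(d^2(1+\omega)/n)^{1/3}T^{2/3}$, up to one logarithm. The main new tool is a bound on the second moment of the nonlinear part of a bandit surrogate loss by its own mean.

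## I. Introduction

In distributed online optimization, each agent is judged by the losses of the whole network but observes only its own. Under one-point bandit feedback it observes only the value of that loss at its decision. Information is thus both slow to arrive and scarce.

Hua, Liu, Hong, Johansson and Wang [1] asked whether a network with one-point feedback can perform as well as one with two-point or gradient feedback. Using the residual estimator of [2], they give a regret bound $O((1+\Theta_T^2+\omega_T^2)\sqrt T)$. Here $\Theta_T$ is $T$ times the largest change of the losses in one round, and $\omega_T$ is the path length of the minimizers. This bound is informative only if the change per round vanishes as $T$ grows. We determine the best possible regret when that change is unrestricted.

### A. Related Works

For a single agent with convex losses, gradient estimation gives regret of order $T^{3/4}$ [3], or $T^{2/3}$ under smoothness [4]. Later methods attain $\mathrm{poly}(d)\sqrt T$ [5]–[7], and Bakhtiari, Jamieson, Lattimore and Ratliff [8] recently obtained $\tilde O(d^{3/2}\sqrt T)$. Rajaraman and Han [9] proved a lower bound of order $d^{4/3}\sqrt T$ for a fixed noisy loss. He and Zhang [10] report an adversarial lower bound of order $d^{3/2}\sqrt T$, up to logarithms, due to the pseudonymous author mt0-svg. It is based on the hidden-minimizer construction of [11]. We do not claim the single-agent rate as new.

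For distributed convex problems, one-point guarantees have remained of order $T^{3/4}$ or larger [12]–[15]. One could run $\tau$ interleaved copies of the algorithm of [8], with all agents playing a common point. This gives $\tilde O(d^{3/2}\sqrt{\tau T})$, which multiplies the two costs and gains nothing from having $n$ agents.

With full information, nearly optimal network dependence is known [16]. The closest result to ours is by Qiu, Zhang and Cesa-Bianchi [17], who separate the communication and bandit costs for finitely many arms. For a single agent with delayed feedback, a similar separation is known for finitely many arms [18], and for convex losses with a bandit term of order $T^{3/4}$ [19]. The first-order regret that we use for nonconvex losses follows [20] and [1].

### B. Main Contributions

1. For convex average losses, we determine the minimax regret in $d$, $n$, $\tau$, $T$ and the number of comparator switches, up to logarithms and for long horizons (Theorem 1). The local losses may be nonconvex or discontinuous.

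2. The network term $\sqrt{\tau T}$ in our upper bound carries neither a dimension factor nor a logarithm. A direct analysis of exponential weights does not give this, because it multiplies the delay by an entropy of order $d$. We split the surrogate loss into an affine part and a remainder, and show that delay costs the remainder only $\tilde O(d\tau)$ in total (Lemma 4).

3. For smooth nonconvex losses, we determine the minimax first-order dynamic regret (Theorem 2). It grows as $T^{2/3}$, so the $\sqrt T$ rate sought in [1] is impossible without restricting the losses.

**Table I.** One-point regret bounds against a fixed comparator.

| Reference | Problem type | Losses | Regret |
|---|---|---|---|
| [8] | Centralized | Convex | $\tilde O(d^{3/2}\sqrt T)$ |
| [12]–[15] | Distributed | Convex | Order $T^{3/4}$ or larger |
| [8], interleaved | Distributed | Convex | $\tilde O(d^{3/2}\sqrt{\tau T})$ |
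| Theorem 1 | Distributed | Convex | $\tilde\Theta(\sqrt{\tau T}+d^{3/2}\sqrt{T/n})$ |
| Theorem 2 | Distributed | Nonconvex | $\tilde\Theta(\sqrt{\tau T}+(d^2/n)^{1/3}T^{2/3})$ |

### C. Outline

Section II states the problem, Section III gives the algorithms, and Section IV gives the results. Section V concludes. The proofs are in the Appendix.

*Notations.* $\mathbb B^d$ is the closed Euclidean unit ball and $\mathcal P_\Omega$ is the projection onto $\Omega$. For a random vector $Y$, put $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$. For a distribution $p$ on a finite set, write $p[g]=\sum_up(u)g(u)$ and $\bar p=\sum_up(u)u$. The letters $c,C$ denote positive absolute constants whose values may change between lines.

## II. Problem Formulation

### A. Graph Theory

At the end of round $k$, each agent may send a message to its out-neighbors in a digraph $\mathcal G_k$.

**Assumption 1.** There is a known integer $\tau\ge1$ such that information obtained by any agent in round $k$ can be relayed to all agents before round $k+\tau$.

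For a fixed connected undirected graph we take $\tau=\max\{1,\text{diameter}\}$. If the union of the graphs over each successive window of $U$ rounds is strongly connected, as in [1], one can take $\tau=nU$.

### B. Distributed Online Bandit Optimization

Let $\Omega\subseteq\mathbb B^d$ be compact and convex, and let $T\ge2$. In round $k$, an adversary chooses measurable losses $f_{i,k}:\Omega\to[-1,1]$. It may randomize and use everything that happened before round $k$. Simultaneously, agent $i$ chooses $x_{i,k}\in\Omega$. It then observes only $y_{i,k}=f_{i,k}(x_{i,k})$.

The global loss is $f_k=\frac1n\sum_if_{i,k}$. We impose one of two conditions on it.

**Assumption 2.** Each $f_k$ is convex and $1$-Lipschitz.

**Assumption 3.** Each $f_k$ is differentiable, $\|\nabla f_k\|\le1$, and $\nabla f_k$ is $1$-Lipschitz.

### C. Gaussian Smoothing

Let $\xi\sim\mathcal N(0,I_d)$. Let $\Pi_r$ be the orthogonal projection in $L^2$ onto polynomials in $\xi$ of degree at most $r$. We use three standard facts.

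**Lemma 1** ([21]). Let $h$ be Lipschitz or a polynomial.

1. For a polynomial vector field $W$, $\ \mathbb E\langle\nabla h,W\rangle=\mathbb E[h(\langle\xi,W\rangle-\operatorname{div}W)]$.
2. $\nabla\Pi_3h=\Pi_2\nabla h$, and $\|\nabla\Pi_3h\|_2\le\sqrt3\,\|\Pi_3h\|_2$.
3. $\|\Pi_3h\|_q\le q^{3/2}\|\Pi_3h\|_2$ for $q\ge2$.

### D. Dynamic Regret

For an agent $j$ and deterministic comparators $u_1,\dots,u_T\in\Omega$, define

$$\mathcal R^{\rm cv}_j=\mathbb E\sum_{k=1}^T\big(f_k(x_{j,k})-f_k(u_k)\big),\qquad \mathcal R^{\rm ncv}_j=\mathbb E\sum_{k=1}^T\langle\nabla f_k(x_{j,k}),x_{j,k}-u_k\rangle .$$

In the convex case, the comparator sequence consists of at most $S$ constant pieces. In the nonconvex case, it satisfies $\sum_k\|u_{k+1}-u_k\|\le\omega$. Static regret corresponds to $S=1$ or $\omega=0$.

The minimax regrets $\mathfrak R^{\rm cv}(S)$ and $\mathfrak R^{\rm ncv}(\omega)$ take the infimum over distributed algorithms and the supremum over adversaries, agents and comparators. Algorithms know $d,n,\tau,T$ and the budget $S$ or $\omega$.

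## III. The Algorithms

Both algorithms divide time into blocks of $\tau$ rounds. Within a block, all agents hold the same state and draw their decisions independently.

By Assumption 1, the data of block $m$ reach everyone before block $m+2$. We therefore run separate copies of the algorithm on odd and even blocks, as in [22]. Each copy can finish its update before its next block begins.

### A. Convex Losses

Set

$$L=c_0\log(2dT),\qquad\delta=e^{-L},\qquad\beta=6dL,\qquad V=C_1d^2L^3 .$$

Here $C_1\ge1$ is an absolute constant large enough for Lemma 3. The absolute constant $c_0$ is then chosen so that $L\ge2$ and

$$10V\delta\sqrt d\le1/T.\tag{1}$$

With a small absolute constant $c_1$, put

$$\eta=\min\Big\{\frac{c_1}{\tau L^2},\sqrt{\frac{Sdn}{VT}}\Big\},\qquad\alpha=\sqrt{\frac S{\tau T}},\qquad\gamma=\max\Big\{\frac{8\eta V}n,\frac1T\Big\}.$$

Let $\mathcal U\subseteq\Omega$ be a $1/T$-net with at most $(3T)^d$ points. The state is a distribution in

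$$\Delta=\{p:\ p(u)\ge1/(T|\mathcal U|)\text{ for all }u\in\mathcal U\}.$$

Call a distribution $q$ with mean $\mu$ and covariance $\Sigma$ *regular* if every $u$ in its support satisfies

$$(u-\mu)^\top(\Sigma+\delta^2I)^{-1}(u-\mu)\le\beta .$$

The next lemma is a form of the outlier removal theorem of Dunagan and Vempala [23].

**Lemma 2.** Every distribution on $\mathcal U$ has a set of mass at least $1/2$ on which its conditional distribution is regular.

*Proof.* See Appendix A.

Given $p$, apply Lemma 2 repeatedly to the remaining points, by a fixed rule, until their mass is below $2\gamma$. This produces *layers* $U_1,\dots,U_J$ and a remainder $U_0$, with

$$\pi_l:=p(U_l)\ge\gamma\quad(l\ge1),\qquad p(U_0)<2\gamma,\qquad J\le\log_2T .$$

Consider a layer with conditional distribution $q$, mean $\mu$ and covariance $\Sigma$. Define

$$Q=\Sigma+\delta^2I,\qquad K=\frac1{\sqrt{8L}}\Big(\frac{Q^{-1}}\beta+\frac I4\Big)^{1/2},\qquad B=QK,\qquad X=\mu+B\xi .$$

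For $u$ in the layer, put

$$a_u=K(u-\mu),\qquad b_u=B^{-1}(u-\mu),\qquad t_u(\xi)=1+\langle a_u,\xi\rangle,$$

$$\kappa_u(\xi)=t_u(\xi)\big(1+d+\langle\xi,b_u-\xi\rangle\big)-\langle a_u,b_u-\xi\rangle .$$

**Algorithm 1.** Start each copy at the uniform distribution. In a block with state $p$, do the following.

1. Compute the layers of $p$.
2. In each round $k$, agent $i$ draws $\xi_{i,k}\sim\mathcal N(0,I)$ and an index $l_{i,k}$. The index equals $l\ge1$ with probability $\pi_l/2$, and equals $0$ otherwise. If it is $0$, the agent plays $\bar p$. Otherwise it plays $\mathcal P_\Omega(\mu+B\xi_{i,k})$, using the parameters of that layer.
3. Set $\hat\ell_k=-1$ on $U_0$. For $u\in U_l$ with $l\ge1$, set
$$\hat\ell_k(u)=\frac2{n\pi_l}\sum_{i=1}^n\mathbf 1\{l_{i,k}=l,\ \|\xi_{i,k}\|^2\le10dL\}\,y_{i,k}\,\kappa_u(\xi_{i,k}).\tag{2}$$
4. Let $\hat\ell=\sum_k\hat\ell_k$, summed over the block. Replace $p$ by
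$$p^+=\arg\min_{p'\in\Delta}\{p'[\hat\ell]+D(p',p)\},\qquad D(p',p)=\frac{\mathrm{KL}(p'\|p)}\eta+\frac{\|\bar p'-\bar p\|^2}{2\alpha}.$$

Exponential weights and Gaussian surrogates are established tools for convex bandits [5], [7], [8]. The use of separate regularizers for bandit noise and for delay follows [18].

*Remark 1.* On each layer, (2) is a quadratic polynomial in $u$. The network therefore only has to average $O(d^2\log T)$ numbers per block. The local computation, however, is exponential in $d$.

### B. Nonconvex Losses

Here $\Omega=\mathbb B^d$. Put

$$\varepsilon=\sqrt{\frac{\tau(1+\omega)}T}+\Big(\frac{d^2(1+\omega)}{nT}\Big)^{1/3},\qquad\alpha=\frac{1+\omega}{\varepsilon T}.$$

If $\varepsilon>1/2$, every agent plays $0$. Otherwise let

$$\Psi(x)=\tfrac12\|x\|^2-\varepsilon\log(1-\|x\|^2),$$

and let $D_\Psi$ be its Bregman divergence. The algorithm adapts the ellipsoidal smoothing of [4].

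**Algorithm 2.** Start each copy at $z=0$. In a block with state $z$, let $A=(\nabla^2\Psi(z)/\varepsilon)^{-1/2}$ and do the following.

1. In each round, agent $i$ draws $v_{i,k}$ with density proportional to $(1-\|v\|^2)^{d+3}$ on $\mathbb B^d$. It plays $z+Av_{i,k}$.
2. With $\sigma(v)=2(d+3)v/(1-\|v\|^2)$, form $\hat g=\frac1n\sum_{i,k}y_{i,k}A^{-1}\sigma(v_{i,k})$.
3. Replace $z$ by $z^+=\arg\min_{\|x\|\le1-\varepsilon}\{\alpha\langle\hat g,x\rangle+D_\Psi(x,z)\}$.

## IV. Performance Analysis via Dynamic Regret

### A. Properties of the Loss Estimator

Fix a layer and a convex $1$-Lipschitz function $F:\mathbb R^d\to\mathbb R$. Define the surrogate loss

$$\ell(u)=\mathbb E[F(X)\kappa_u(\xi)].$$

Up to negligible errors, it lies below $F$, and its mean is the loss of playing $X$.

**Lemma 3.** For every $u$ in the layer:

1. $\mathbb E\kappa_u^2\le V$, and $|\kappa_u(\xi)|\le V$ whenever $\|\xi\|^2\le10dL$.
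2. $\|X-\mathcal P_\Omega X\|_2\le3\delta\sqrt d$.
3. $\ell(u)\le F(u)+6\delta$ and $|q[\ell]-\mathbb EF(X)|\le\delta\sqrt d$.

*Proof.* See Appendix B.

The next lemma is what separates the network cost from the dimension.

**Lemma 4.** Let $A$ be an affine function with $A\le F$ on $\mathbb R^d$ and with equality at some point of $\Omega$. Then $r=\ell-A$ satisfies $|r|\le14$ on the layer, and

$$q[r^2]\le CL^2\big(q[r]+1/T\big).$$

*Proof.* See Appendix C.

*Remark 2.* The function $r$ can be negative, so Lemma 4 does not follow from boundedness. The lemma also allows the same $A$ on every layer. We take $A$ tangent to the loss at $\bar p$. The quadratic regularizer then controls $A$ at a dimension-free cost. By playing $\bar p$ half the time, an agent saves half the mean of $r$, and Lemma 4 shows that this saving pays for the delay in $r$.

### B. Convex Case

**Theorem 1.** Suppose Assumptions 1 and 2 hold.

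(a) For every agent and every comparator with at most $S$ pieces, Algorithm 1 satisfies

$$\mathcal R_j^{\rm cv}\le C\Big(\sqrt{\tau ST}+d^{3/2}L^{5/2}\sqrt{ST/n}+dL^3\tau S\Big).$$

(b) Let $\Omega=\mathbb B^d$, and let the network be any fixed connected undirected graph. If $T\ge2S\max\{\tau,d^4/n\}$, then

$$\mathfrak R^{\rm cv}(S)\ge c\Big(\sqrt{\tau ST}+\frac{d^{3/2}\sqrt{ST/n}}{\log^3(2nT)}\Big).$$

In the setting of (b), it follows that for $T\ge2S\max\{d^2\tau,d^4/n\}$,

$$\mathfrak R^{\rm cv}(S)=\tilde\Theta\Big(\sqrt{\tau ST}+d^{3/2}\sqrt{ST/n}\Big).$$

*Proof.* See Appendices D and F.

*Remark 3.* The lower bound $c\sqrt{\tau ST}$ holds even if agents observe their entire local loss functions. Suppose that $n\tau\ge d^3L^5$ and $T\ge d^2L^6\tau S$. Then Algorithm 1 is within an absolute constant of the best full-information algorithm, however quickly the losses change.

*Remark 4.* A comparator of path length $\omega$ stays within $\omega/S$ of one with $S$ pieces: start a new piece whenever that distance is exceeded. Hence (a) holds for such comparators with the extra term $\omega T/S$. For fixed $d,n,\tau$, optimizing $S$ gives $\tilde O(\sqrt T+\omega^{1/3}T^{2/3})$, with no dependence on $\Theta_T$.

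### C. Nonconvex Case

**Theorem 2.** Suppose Assumptions 1 and 3 hold, and $\Omega=\mathbb B^d$.

(a) For every agent and every comparator of path length at most $\omega$, Algorithm 2 satisfies

$$\mathcal R_j^{\rm ncv}\le C\Big(\sqrt{\tau(1+\omega)T}+\big(d^2(1+\omega)/n\big)^{1/3}T^{2/3}\Big).$$

(b) On any fixed connected undirected graph, if $T\ge2(1+\omega)\max\{\tau,d^2/n\}$, then

$$\mathfrak R^{\rm ncv}(\omega)\ge c\Big(\sqrt{\tau(1+\omega)T}+\frac{(d^2(1+\omega)/n)^{1/3}T^{2/3}}{\log(2nT)}\Big).$$

*Proof.* See Appendices E and F.

*Remark 5.* The lower bounds allow unlimited computation and message size, so they cover consensus and residual-feedback methods. Their network terms use an oblivious adversary. Their bandit terms use an adversary that reacts to earlier rounds.

## V. Conclusion

For both notions of regret, the minimax value is the sum of a dimension-free network cost and a feedback cost shared among the agents. For convex losses, both costs grow as $\sqrt T$, and enough agents make the feedback cost negligible. For first-order regret, the feedback cost grows as $T^{2/3}$ and eventually dominates in any fixed network.

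We do not know whether the term $dL^3\tau S$, which matters for short horizons, can be removed. We also leave open a polynomial-time version of Algorithm 1 and the optimal feedback costs against oblivious adversaries.

## Appendix

### A. Proof of Lemma 2

Let $p$ be the distribution. For a set $U$ with conditional mean $\mu_U$, put

$$M(U)=\delta^2I+\sum_{u\in U}p(u)(u-\mu_U)(u-\mu_U)^\top .$$

Its eigenvalues lie in $[\delta^2,2]$. Start from the support of $p$. While some $u\in U$ has $(u-\mu_U)^\top M(U)^{-1}(u-\mu_U)>\beta$, delete it.

Recentering can only decrease a scatter matrix, so

$$M(U\setminus\{u\})\preceq M(U)-p(u)(u-\mu_U)(u-\mu_U)^\top .$$

By the matrix determinant lemma, each deletion lowers $\log\det M$ by at least $\beta p(u)$. The total deleted mass is therefore at most $d\log(2/\delta^2)/\beta\le1/2$.

At termination $M(U)\preceq\delta^2I+\operatorname{Cov}(p\mid U)$, since $p(U)\le1$. This gives regularity. ∎

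### B. Proof of Lemma 3

The matrices $Q,K,B$ commute and are positive definite, and

$$B^2=\frac{Q/\beta+Q^2/4}{8L}.$$

Regularity, $\|u-\mu\|\le2$ and $\operatorname{tr}Q\le2$ give

$$\|a_u\|^2\le\frac1{4L},\qquad\|b_u\|^2\le8L\beta^2,\qquad\Sigma\preceq\sqrt{32L}\,B,\qquad\operatorname{tr}B\le\frac{\sqrt{2d/\beta}+1}{\sqrt{8L}}\le1.\tag{3}$$

In particular, $\|X-x\|_2\le3$ for every $x\in\Omega$. Also $\|\delta^2K\|\le\delta$.

*Part 1.* Hölder's inequality and Gaussian moment bounds give

$$\|\kappa_u\|_2\le C(\|b_u\|+\sqrt d)\le CdL^{3/2}.$$

If $\|\xi\|^2\le10dL$, then $|t_u|\le3\sqrt d$, and (3) gives $|\kappa_u|\le Cd^2L^2$.

*Part 2.* We have $\mathbb P(t_u<-s)\le e^{-2L(1+s)^2}$ for $s\ge0$. Integrating shows that the negative part satisfies $\|t_u^-\|_2\le\delta$. Moreover, for every $\xi$,

$$\sum_uq(u)t_u=1,\qquad\sum_uq(u)t_u\,u=\mu+\Sigma K\xi=X-\delta^2K\xi.\tag{4}$$

The affine combination in (4) violates any supporting half-space of $\Omega$ by at most $2\sum_uq(u)t_u^-$. Hence

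$$\operatorname{dist}(X,\Omega)\le2\sum_uq(u)t_u^-+\delta\|\xi\|,$$

and the claim follows.

*Part 3.* Apply Lemma 1(1) with $W=t_u\,(b_u-\xi)$. This gives

$$\mathbb E[h\kappa_u]=\mathbb E\big[t_u\,(h+\langle\nabla h,b_u-\xi\rangle)\big].\tag{5}$$

For $h(\xi)=F(\mu+B\xi)$, it reads

$$\ell(u)=\mathbb E\big[t_u\,(F(X)+\langle\nabla F(X),u-X\rangle)\big].\tag{6}$$

The gap $F(u)-F(X)-\langle\nabla F(X),u-X\rangle$ lies in $[0,2\|u-X\|]$. Since $\mathbb Et_u=1$, we obtain $F(u)-\ell(u)\ge-6\|t_u^-\|_2\ge-6\delta$.

Averaging (6) over $q$ and using (4) gives

$$q[\ell]=\mathbb EF(X)-\mathbb E\langle\nabla F(X),\delta^2K\xi\rangle .$$

The last term has absolute value at most $\delta\sqrt d$. ∎

### C. Proof of Lemma 4

The function $H=F-A$ is nonnegative and $2$-Lipschitz, and it vanishes somewhere in $\Omega$. Put $h(\xi)=H(\mu+B\xi)$, so that $\|h\|_2\le6$.

Formula (6) reproduces affine functions, so $r(u)=\mathbb E[h\kappa_u]$. By (5), $|r(u)|\le12\|t_u\|_2\le14$.

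Let $h_3=\Pi_3h$ and $\Gamma=\Pi_2(\nabla H(X))$. By Lemma 1(2), $\nabla h_3=B\Gamma$. Since $\|\Gamma\|_2\le2$,

$$\mathcal E:=\mathbb E[\Gamma^\top B\Gamma]\le\|\Gamma\|_2\|\nabla h_3\|_2\le2\sqrt3\,\|h_3\|_2 .$$

The polynomial $\kappa_u$ has degree at most three, so $r(u)=\mathbb E[h_3\kappa_u]$. Applying (5) to $h_3$ yields

$$r(u)=\mathbb E[t_uh_3]+\mathbb E[t_u\langle\Gamma,u-\mu\rangle]-\mathbb E[t_u\langle\Gamma,B\xi\rangle].$$

Cauchy–Schwarz and (3) bound the three terms:

$$\big(\mathbb E[t_uh_3]\big)^2\le2\|h_3\|_2^2\le12\|h_3\|_2,$$

$$\sum_uq(u)\big(\mathbb E[t_u\langle\Gamma,u-\mu\rangle]\big)^2\le2\,\mathbb E[\Gamma^\top\Sigma\Gamma]\le2\sqrt{32L}\,\mathcal E,$$

$$\big(\mathbb E[t_u\langle\Gamma,B\xi\rangle]\big)^2\le\mathcal E\cdot\mathbb E[t_u^2\,\xi^\top B\xi]\le C\mathcal E\operatorname{tr}B\le C\mathcal E .$$

Consequently,

$$q[r^2]\le C\sqrt L\,\|h_3\|_2.\tag{7}$$

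Next, Hölder's inequality and Lemma 1(3) give

$$\|h_3\|_2^2=\mathbb E[hh_3]\le\|h\|_{L/(L-1)}\,L^{3/2}\|h_3\|_2 .$$

Since $h\ge0$ and $\delta^{-2/L}=e^2$, interpolation between the first two moments gives

$$\|h\|_{L/(L-1)}\le(\mathbb Eh)^{1-2/L}\|h\|_2^{2/L}\le6e^2(\mathbb Eh+\delta).$$

Finally, Lemma 3(3) shows that $\mathbb Eh=\mathbb EF(X)-q[A]\le q[r]+\delta\sqrt d$. Substitute these bounds into (7) and use (1). ∎

### D. Proof of Theorem 1(a)

The claim is trivial if $\tau>T$. Otherwise, complete the last block with zero losses, so that there are at most $2T$ rounds. Let $\mathbb E_k$ denote expectation given the past and the losses of round $k$.

**Step 1: one round.** Extend $f_k$ to the convex $1$-Lipschitz function

$$F_k(x)=\min_{y\in\Omega}\{f_k(y)+\|x-y\|\}.$$

Let $\ell_k$ be its surrogate on each layer, and let $\ell_k=-1$ on $U_0$. All agents use the same sampling distribution, so on a layer

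$$\mathbb E_k\hat\ell_k(u)=\mathbb E\big[f_k(\mathcal P_\Omega X)\,\kappa_u(\xi)\,\mathbf 1\{\|\xi\|^2\le10dL\}\big].$$

We have $\mathbb P(\|\xi\|^2>10dL)\le\delta^2$. By Lemma 3, removing the indicator and the projection changes this expectation by at most $\sqrt V(\delta+3\delta\sqrt d)$. Therefore, on all of $\mathcal U$,

$$|\mathbb E_k\hat\ell_k-\ell_k|\le1/T,\qquad\ell_k\le f_k+1/T.\tag{8}$$

Let $A_k$ be an affine minorant of $F_k$ that touches it at $\bar p$. Its slope has norm at most $1$, and $p[A_k]=f_k(\bar p)$. Put $r_k=\ell_k-A_k$. On $U_0$ we have $|r_k|\le4$.

Sum Lemma 4 over the layers, using $p(U_0)<2\gamma$ and $1/T\le\gamma$. This gives

$$p[r_k^2]\le CL^2\big(p[r_k]+10\gamma\big).\tag{9}$$

In particular, the right side is nonnegative. The sampling rule and Lemma 3(2)–(3) also give

$$\mathbb E_kf_k(x_{j,k})\le p[A_k]+\tfrac12p[r_k]+3\gamma.\tag{10}$$

**Step 2: one block.** Summing over the block, put

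$$A=\sum_kA_k,\qquad r=\sum_kr_k,\qquad Z=\sum_k(\hat\ell_k-\mathbb E_k\hat\ell_k).$$

By (8), $|\hat\ell-A-r-Z|\le\tau/T$. We treat the three parts separately.

The affine part satisfies

$$p[A]-p^+[A]-\frac{\|\bar p^+-\bar p\|^2}{2\alpha}\le\frac{\alpha\tau^2}2.\tag{11}$$

For the other two parts we use the entropy inequality

$$-p^+[g]-\frac{\mathrm{KL}(p^+\|p)}{2\eta}\le\frac1{2\eta}\log p[e^{-2\eta g}],\tag{12}$$

together with $e^x\le1+x+x^2$ for $|x|\le1$.

For small $c_1$ we have $|2\eta r|\le1$. Since $r^2\le\tau\sum_kr_k^2$ and $\eta\tau L^2\le c_1$, inequality (9) gives

$$\frac1{2\eta}\log p[e^{-2\eta r}]\le-p[r]+2\eta\tau\sum_kp[r_k^2]\le-\tfrac12p[r]+5\gamma\tau.\tag{13}$$

For $u\in U_l$, let $Y$ be the contribution of one agent to (2). Lemma 3(1) and $\pi_l\ge\gamma$ give

$$|2\eta(Y-\mathbb E_kY)|\le\frac{8\eta V}{n\pi_l}\le1,\qquad\mathbb E_kY^2\le\frac{2V}{n^2\pi_l}.$$

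Within a round, the agents' contributions are conditionally independent. Iterating over the rounds, conditionally on the start of the block, we get

$$\mathbb Ee^{-2\eta Z(u)}\le\exp\Big(\frac{8\eta^2\tau V}{n\pi_l}\Big)\le1+\frac{16\eta^2\tau V}{n\pi_l}.$$

The last step holds because the exponent is at most $\eta\tau\le1$. On $U_0$ we have $Z=0$. By Jensen's inequality,

$$\mathbb E\,\frac1{2\eta}\log p[e^{-2\eta Z}]\le\frac{8\eta\tau V}n\log_2T\le CL\gamma\tau.\tag{14}$$

For any fixed $e\in\Delta$, optimality of $p^+$ gives the three-point inequality

$$p^+[\hat\ell]-e[\hat\ell]\le D(e,p)-D(e,p^+)-D(p^+,p).$$

Combine it with (10)–(14). The term $\frac12p[r]$ from (10) cancels against (13), leaving

$$\mathbb E\Big[\sum_kf_k(x_{j,k})-e[\hat\ell]\Big]\le\mathbb E[D(e,p)-D(e,p^+)]+\frac{\alpha\tau^2}2+CL\gamma\tau.\tag{15}$$

**Step 3: all blocks.** Let $u$ be the comparator in the first round of a block. Let $e$ put mass $1-1/T$ on a nearest net point and spread the rest uniformly. By (8),

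$$\mathbb E\,e[\hat\ell]\le\mathbb E\sum_kf_k(u)+5\tau/T.$$

Blocks that contain a comparator switch add at most $2\tau S$ in total.

On $\Delta\times\Delta$ we have $0\le D\le CdL/\eta+2/\alpha$. For each of the two copies, (15) telescopes over at most $S$ runs with constant $e$. Hence

$$\mathcal R_j^{\rm cv}\le C\Big(\frac{SdL}\eta+\frac S\alpha+\alpha\tau T+L\gamma T+\tau S\Big).$$

Substituting $\eta$, $\alpha$, $\gamma$ and $V$ proves the claim. ∎

### E. Proof of Theorem 2(a)

We show that the regret is at most $C\varepsilon T$. This is trivial for $\varepsilon>1/2$. Otherwise $\tau\le T$, and we complete the last block with zero losses. The parameters satisfy

$$\alpha\tau\le\varepsilon,\qquad\alpha d^2/n\le\varepsilon^2.\tag{16}$$

On $(1-\varepsilon)\mathbb B^d$ we have $\|\nabla\Psi\|\le3$ and $I\preceq\nabla^2\Psi\preceq(7/\varepsilon)I$. Thus $\|A\|\le\sqrt\varepsilon$.

The function $\Psi/\varepsilon$ is self-concordant on the open ball. By [24, Theorems 4.1.5 and 4.1.7], all played points are feasible, and $t=\|A^{-1}(z^+-z)\|$ satisfies

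$$D_\Psi(z^+,z)\ge\varepsilon\big(t-\log(1+t)\big).$$

Strong convexity also gives $D_\Psi(z^+,z)\ge\varepsilon^2t^2/14$.

Put $Y=\alpha\|A\hat g\|/\varepsilon$, so that $\alpha\langle\hat g,z-z^+\rangle\le\varepsilon Yt$. Maximize over $t$, using the first lower bound if $Y\le1/2$ and the second otherwise. This gives

$$\alpha\langle\hat g,z-z^+\rangle-D_\Psi(z^+,z)\le\varepsilon Y^2+14Y^4.\tag{17}$$

Let $g_k=\mathbb E_v\nabla f_k(z+Av)$. Since $-\sigma$ is the gradient of the log-density of $v$, integration by parts shows that round $k$ contributes to $\hat g$ with conditional mean $g_k$.

The variable $1-\|v\|^2$ has law $\mathrm{Beta}(d+4,d/2)$. Its inverse fourth moment is at most $(3/2)^4$, so $\|\sigma(v)\|_4\le12d$. For Euclidean martingale differences, Burkholder's inequality gives $\|\sum M_i\|_4^2\le C\sum\|M_i\|_4^2$. Hence

$$\|A\hat g\|_4\le\tau\sqrt\varepsilon+Cd\sqrt{\tau/n}.$$

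By (16), $\|Y\|_4^2\le C\alpha\tau$. The right side of (17) therefore has expectation at most $C\varepsilon\alpha\tau$. For fixed $u\in(1-\varepsilon)\mathbb B^d$, the three-point inequality now gives

$$\mathbb E\sum_k\langle g_k,z-u\rangle\le\frac1\alpha\mathbb E[D_\Psi(u,z)-D_\Psi(u,z^+)]+C\varepsilon\tau.$$

Smoothness and $\mathbb Ev=0$ imply

$$\mathbb E_k\langle\nabla f_k(x_{j,k}),x_{j,k}-u\rangle\le\langle g_k,z-u\rangle+\varepsilon .$$

In each block, take $u$ to be $1-\varepsilon$ times its first comparator. This replacement costs at most $\varepsilon T+\tau\omega\le2\varepsilon T$ in total. Finally, $D_\Psi(u,z)$ is at most $12$ and is $6$-Lipschitz in $u$. The divergence terms thus sum to at most $C(1+\omega)/\alpha=C\varepsilon T$. ∎

### F. Proofs of Theorems 1(b) and 2(b)

It suffices to prove each term separately. It also suffices to treat a fixed comparator, with $T\ge\max\{2,\tau\}$ and with $nT\ge d^4$ or $nT\ge d^2$, respectively.

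Indeed, the general bounds follow by concatenating $S$ independent instances of length $\lfloor T/S\rfloor$, with zero losses afterwards. For Theorem 2 take $S=\lfloor1+\omega/2\rfloor$. Our comparators depend only on randomness that the adversary draws before the game, and this randomness can be fixed by averaging.

**Step 1: the network term.** This is the standard delay argument; compare [16]. Put $h=\lceil\tau/2\rceil$.

If $h>1$, choose two agents at distance $\tau$. One of them, say $j$, is at distance at least $h$ from at least half of the agents. Call those agents active. If $h=1$, let all agents be active and let $j$ be arbitrary.

During the $m$th complete block of $h$ rounds, give the active agents the loss $\epsilon_m[x]_1$. Here the $\epsilon_m$ are independent uniform signs and $[x]_1$ is the first coordinate. All other losses are zero.

The decisions of $j$ in that block are independent of $\epsilon_m$, so its expected loss is zero. By Khintchine's inequality, the best fixed point has expected total loss at most

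$$-\frac h2\,\mathbb E\Big|\sum_m\epsilon_m\Big|\le-c\sqrt{\tau T}.$$

The losses are linear, so this bounds both notions of regret.

**Step 2: a Gaussian experiment.** For the bandit terms, let the agents share all past observations. Put $N=nT$ and $\Lambda=C_2\log(2N)$, with $C_2$ a large absolute constant. Choose $s,a,\rho>0$ with

$$N(sa\rho)^2\le d^2.\tag{18}$$

Fix a nonincreasing $C^2$ function $\chi$ that equals $1$ on $[0,1/2]$, equals $0$ on $[1,\infty)$, and has $|\chi'|\le4$. Define

$$\phi(z)=\begin{cases}\|z\|^2/(2\rho),&\|z\|\le\rho,\\ \|z\|-\rho/2,&\|z\|>\rho,\end{cases}\qquad\psi(z)=\chi(\|z\|/\rho)\,z,$$

$$g_w(z)=\phi(z)-a\langle\psi(z),w\rangle .$$

Suppose $\|w\|\le1$. The perturbation has gradient at most $Ca$ and Hessian at most $Ca/\rho$ in norm, and it vanishes for $\|z\|\ge\rho$. Hence there is an absolute $a_0\le1/144$ with the following property. For $a\le a_0$, the function $g_w$ is convex and $2$-Lipschitz, and its gradient is $2/\rho$-Lipschitz.

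Draw $\theta\sim\mathcal N(0,I/(\Lambda d))$ and independent offsets $\zeta_{i,k}\sim\mathcal N(0,1/\Lambda)$. In the *ideal experiment*, the observations are

$$y_{i,k}=s\,g_{w_k}(x_{i,k}-m_k)+\zeta_{i,k},\qquad w_k=\theta-m_k,$$

where $m_k$ is the posterior mean of $\theta$ before round $k$.

These observations are affine in $\theta$, with Gaussian noise. Given the past and the decisions of round $k$, we therefore have $w_k\sim\mathcal N(0,\Sigma_k)$, where

$$\Sigma_k^{-1}=\Lambda\Big(dI+s^2a^2\sum_{i,\,k'<k}\psi(x_{i,k'}-m_{k'})\psi(x_{i,k'}-m_{k'})^\top\Big).$$

By (18) and $\|\psi\|\le\rho$, the trace of this matrix is at most $2\Lambda d^2$. Thus

$$\Sigma_k\preceq\frac I{\Lambda d},\qquad\operatorname{tr}\Sigma_k\ge\frac{d^2}{\operatorname{tr}\Sigma_k^{-1}}\ge\frac1{2\Lambda}.\tag{19}$$

Except with probability $CNe^{-c\Lambda}$, all $i$ and $k$ satisfy

$$\|w_k\|\le1,\qquad|\zeta_{i,k}|\le1/2.\tag{20}$$

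In that case $\theta=w_1\in\Omega$, and $\|x-m_k\|\le3$ on $\Omega$.

The real adversary computes $m_k$ from the real history by the same Gaussian update formula. It uses the losses specified below, and switches permanently to zero losses as soon as (20) fails. The comparator is $\mathcal P_\Omega\theta$.

**Step 3: first-order regret.** Take

$$\rho=a=a_0(d^2/N)^{1/6},\qquad s=\rho/2,\qquad f_{i,k}(x)=s\,g_{w_k}(x-m_k)+\zeta_{i,k}.$$

Since $N\ge d^2$, these losses lie in $[-1,1]$ and satisfy Assumption 3. Condition (18) also holds.

Put $z=x_{j,k}-m_k$, so that $x_{j,k}-\theta=z-w_k$. In the ideal experiment, terms linear in $w_k$ have conditional mean zero. Hence the conditional mean of $\langle\nabla g_{w_k}(z),z-w_k\rangle$ is

$$\langle\nabla\phi(z),z\rangle+a\chi\operatorname{tr}\Sigma_k+a\chi'\,\frac{z^\top\Sigma_kz}{\rho\|z\|},$$

where $\chi$ and $\chi'$ are evaluated at $\|z\|/\rho$. By (19), this is at least $\rho/(2\Lambda)$ when $\|z\|\le\rho/2$. Otherwise it is at least $\rho/4-4\rho/\Lambda\ge\rho/(2\Lambda)$.

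The ideal expected regret is therefore at least $T\rho^2/(4\Lambda)$. The real and ideal experiments agree on (20), and the regret of one round has bounded second moment in both. Their expected regrets thus differ by at most $CT(Ne^{-c\Lambda})^{1/2}$. For large $C_2$, this is less than half the ideal bound. We conclude that

$$\mathcal R_j^{\rm ncv}\ge c\,(d^2/n)^{1/3}T^{2/3}/\Lambda .$$

**Step 4: convex regret.** If $d<(3\Lambda/a_0)^2$, then $d^{3/2}\sqrt{T/n}/\Lambda^3\le C\sqrt T$, and Step 1 suffices. Otherwise take

$$b=d^{-1/2},\qquad\rho=8b,\qquad a=3\Lambda b\le a_0,\qquad s=\frac{d^2}{24\Lambda\sqrt N}.$$

Then (18) holds with equality, and $s\le1/12$ because $N\ge d^4$.

Suppose $1/(4\Lambda)\le\|w\|^2\le1$. Call $z$ *typical* if $|\langle z,w\rangle|\le b\|z\|$. We claim that every typical $z$ satisfies

$$g_w(z)\ge-b/8,\qquad g_w(z)+\langle\nabla g_w(z),w-z\rangle\le-b/4.\tag{21}$$

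The first inequality follows from $g_w(z)\ge-ab\rho=-8ab^2$.

For the second, the contribution of $\phi$ is

$$\frac{\langle z,w\rangle-\|z\|^2/2}{\rho}\quad\text{if }\|z\|\le\rho,\qquad\frac{\langle z,w\rangle}{\|z\|}-\frac\rho2\quad\text{otherwise}.$$

It is always at most $b/16$, and it is at most $-b/2$ when $\|z\|\ge4b$. The contribution of the perturbation is

$$-a\chi\|w\|^2-a\chi'\,\frac{\langle z,w\rangle(\langle z,w\rangle-\|z\|^2)}{\rho\|z\|}.$$

For $\|z\|\le4b$, this equals $-a\|w\|^2\le-3b/4$. For larger $\|z\|$, it is at most $36ab^2\le b/4$. This proves (21).

Following the hidden-minimizer idea of [11], define

$$G_w(z)=\sup\{A(z):\ A\text{ affine},\ A\le g_w\text{ on }\mathbb R^d,\ A(w)\le-b/4\}.$$

By (21), the supremum includes the tangent plane of $g_w$ at every typical point, including $0$. Hence $G_w$ is convex and $2$-Lipschitz, and it equals $g_w$ at typical points. It also satisfies $G_w(0)=0$ and $G_w(w)\le-b/4$.

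The adversary plays

$$f_{i,k}(x)=s\,G_{w_k}(x-m_k)+\zeta_{i,k}.$$

It now also switches to zero losses if $\|w_k\|^2<1/(4\Lambda)$. These losses lie in $[-1,1]$ and satisfy Assumption 2.

In the ideal experiment, (19) shows that each $x_{i,k}-m_k$ is typical except with probability $2e^{-\Lambda/2}$. For $w\sim\mathcal N(0,\Sigma)$, the lower tail bound of [25] states that

$$\mathbb P\Big(\|w\|^2\le\operatorname{tr}\Sigma-2\sqrt{t\operatorname{tr}\Sigma^2}\Big)\le e^{-t}.$$

With (19) and $t=d/64$, it gives $\|w_k\|^2\ge1/(4\Lambda)$ except with probability $e^{-d/64}$.

All these events and (20) therefore hold together, except with probability $CNe^{-c\Lambda}$. When they hold, the real and ideal histories coincide, and every round has regret at least $sb/8$. On the exceptional event the total regret is at least $-2T$, which contributes negligibly for large $C_2$. Hence

$$\mathcal R_j^{\rm cv}\ge c\,Tsb=\frac{c\,d^{3/2}\sqrt{T/n}}{24\Lambda}.\qquad∎$$
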